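\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Generation Rate of Local Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Flow Matching (LFM) builds an invertible generative model from blocks that are trained one after another to follow the Ornstein--Uhlenbeck process. Xu, Cheng and Xie proved that $O(\log(1/\eps))$ blocks, each with squared $L^2$ velocity error $\eps^2$, generate the data distribution within $\chi^2$-divergence $O(\eps^{1/2})$. We improve this to $O(\eps^2\log(1/\eps))$, with the same order of blocks and under weaker regularity assumptions. The result holds for LFM with dependent sampling and either standard interpolant, once the last step sizes are successively halved. The error is then of the order of the total loss allowed, as for stochastic samplers, whereas the known bounds for an ODE trained by flow matching involve its square root. The accompanying Kullback--Leibler bound depends only polylogarithmically on the density envelope. Matching lower bounds show that no schedule has a better worst-case rate, and that this rate requires order $\log(1/\eps)$ blocks. For a constant step size $\gamma\le1$ we determine the rate to be $\eps^2/\gamma+\sqrt\gamma\,\eps$.
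\end{abstract}

\section{Introduction}

Flow-based generative models turn noise into data by integrating an Ordinary Differential Equation (ODE), which gives deterministic sampling and computable likelihoods. Flow Matching (FM) \cite{lipman,albergo} trains the velocity field of the ODE by least squares, and a basic theoretical task is to convert a small training loss into a guarantee on the generated density. For samplers based on a Stochastic Differential Equation (SDE), Girsanov's theorem bounds the Kullback--Leibler (KL) divergence due to learning by a multiple of the loss \cite{song,chen}. For ODE samplers the loss alone gives no such control. Under the usual regularity assumptions one obtains the square root of the loss \cite{dax,su}, and this power is sharp \cite{hlh}.

Xu, Cheng and Xie \cite{xcx} introduced Local Flow Matching (LFM), which divides the flow into $N$ blocks. Each block is trained to carry the output of the preceding blocks along the Ornstein--Uhlenbeck (OU) process for a time $\gamma$. Their main theorem \cite[Theorem 4.3]{xcx} assumes a loss of at most $\eps^2$ per block and three regularity conditions on the intermediate densities. It states that $N\sim\log(1/\eps)$ blocks give
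\[
\chi^2(p\|q_0)=O(\eps^{1/2}),
\]
where $p$ is the data density and $q_0$ the generated density. The implied KL rate is slower than the one known for a single flow, although each block of LFM has the opportunity to correct its predecessors. This leads to the following question.

\medskip
Can stepwise flow matching give a deterministic model an error that is {\it linear} in the total loss, with logarithmically many blocks and no additional smoothness?
\medskip

We show that it can. A block may change the density far more than its loss suggests, but only through oscillations at small scales. The target of the next block smooths these oscillations out. Only the last block goes uncorrected, so it should be short, and a geometric decrease of the step sizes reaches a short block in few steps.

Our contributions are the following.
\begin{itemize}
\item {\it Improved guarantee}: For dependent sampling, and a schedule of at most $7\log(1/\eps)+2$ blocks, we prove $\chi^2(p\|q_0)=O(\eps^2\log(1/\eps))$ (Theorem \ref{thm:main}). The Total Variation (TV) bound improves from $O(\eps^{1/4})$ to $O(\eps\sqrt{\log(1/\eps)})$. In the full generality of \cite{xcx}, with a fixed step size and any coupling and interpolant, we prove the rate $O(\eps)$ (Theorem \ref{thm:general}).

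\item {\it Weaker assumptions and smaller constants}: We remove one of the three regularity conditions and weaken the other two. If the densities are at most $M$ times the Gaussian density, our KL and TV bounds are polynomial in $\log M$, while those of \cite{xcx} are polynomial in $M$. The constant $M$ is typically exponential in the dimension.

\item {\it Optimality}: Every schedule has worst-case error $\Omega(\eps^2\log(1/\eps))$, and attaining this rate takes $\Omega(\log(1/\eps))$ blocks (Theorem \ref{thm:lower}). The sharp rate is $\eps$ for a fixed step size, and $\eps^{4/3}$ for the best constant step size.
\end{itemize}

\paragraph*{Notations}
The density of $\calN(0,I_d)$ is $q$, and $dq=q(x)dx$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The notations $O(\cdot)$ and $\Omega(\cdot)$ treat $d$ and the regularity constants as fixed. The squared Hellinger distance is $\He^2(p,p')=\int(\sqrt p-\sqrt{p'})^2dx$, so that $\TV^2\le\He^2\le\KL\le\chi^2$. The pushforward by a map $T$ is $T_\#$.

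\subsection{Related works}

\paragraph{Divergence bounds for a single flow}
The time derivative of the KL divergence between two flows pairs the velocity error with the difference of the scores \cite{abv}. For loss $\eps^2$, Dax et al.\ \cite{dax} and Su et al.\ \cite{su} obtained $\KL=O(\eps)$ under bounds on derivatives of the velocity fields, and \cite{hhl} obtained $\TV=O(\eps^{1/2})$ for the probability flow ODE. Huang, Li and Huang \cite{hlh} recently showed that the sharp power is $\eps^{2s/(1+s)}$ for Lipschitz fields with $s$-H\"older divergence, $0<s\le1$. Their work also uses oscillating velocity errors as obstructions. Our lower bounds use perturbations of this kind, spread over many blocks and frequencies.

\paragraph{Stepwise flow models}
Cheng, Lu, Tan and Xie \cite{cltx} proved $\KL=O(\eps^2)$ with $O(\log(1/\eps))$ blocks for flows that implement the Jordan--Kinderlehrer--Otto scheme. There $\eps$ is the residual of a first-order optimality condition. That residual contains the score of the block's output density and is not a regression loss. From \cite{cltx,xcx} we take the plan of proving descent in the forward process and transferring it to the reverse process by invertibility. From \cite{xcx} we also take the use of Cauchy--Schwarz and a score bound within one block. Retraining a flow on its own output is also studied in \cite{haber}.

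\paragraph{Self-consistent transport}
The closest precedent for a bound linear in the loss is the work of Boffi and Vanden-Eijnden \cite[Proposition 1]{bv}; see also \cite{shen,ilin}. They solve a Fokker--Planck equation by an ODE, and bound the KL error by the score error measured against the ODE's own density at every instant. This can be viewed as the limit of LFM with infinitely many infinitesimal blocks. In LFM the regression target is frozen during each block, and the learned density departs from it. Our result shows that refreshing the target $O(\log(1/\eps))$ times is enough.

\section{Preliminaries}\label{sec:prelim}

\paragraph{OU semigroup}
Let $g\sim\calN(0,I_d)$, $\sigma_s^2=1-e^{-2s}$, and $P_sh(x)=\E\,h(e^{-s}x+\sigma_sg)$. An OU process started from the density $fq$ has density $(P_sf)q$ at time $s$. The Markov operator $P_s$ is symmetric on $L^2(q)$, and $\|P_sh\|_{L^2(q)}\le e^{-s}\|h\|_{L^2(q)}$ when $\int h\,dq=0$.

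\paragraph{Entropy dissipation}
Given $M\ge1$, let
\[
\ell:=1+\log M,\qquad \calF:=\Big\{F:\ \tfrac12\le F\le M,\ \int F\,dq=1\Big\}.
\]
The set $\calF$ is convex and invariant under $P_s$. The ratio of any two values of functions in $\calF$ lies in $[e^{-\ell},e^\ell]$. For $F\in\calF$ define
\[
H(F)=\int F\log F\,dq,\qquad \FI(F)=\int\frac{\|\nabla F\|^2}{F}\,dq,\qquad D(F,s)=H(F)-H(P_sF).
\]
We use three classical facts \cite[Chapter 5]{bgl}: $D(F,s)=\int_0^s\FI(P_uF)\,du$; this integrand is nonincreasing in $u$; and $H(P_sF)\le e^{-2s}H(F)$. They imply
\begin{equation}\label{eq:D}
(1-e^{-2s})H(F)\le D(F,s)\le H(F),\qquad D(F,s)\le 2D(F,\gamma)\quad\text{for } s\le2\gamma.
\end{equation}
The next lemma collects some standard estimates. A proof is given in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:ou}
Let $s>0$, let $h$ be bounded and measurable, let $U\in\calF$, and put $\Lambda(u)=u\log u-u+1$.
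\begin{itemize}
\item[(a)] Pointwise, $\|\nabla P_sh\|^2\le\frac1{2s}P_s(h^2)$ and $\|\nabla P_sh\|^2\le\frac{3\ell}{s}\,P_s(h^2/U)\,P_sU$.
\item[(b)] $\int(\sqrt U-\sqrt{P_sU})^2dq\le D(U,s)$.
\item[(c)] For $0<u\le e^\ell$, $(\sqrt u-1)^2\le\Lambda(u)\lesssim\ell(\sqrt u-1)^2$. For $e^{-\ell}\le u\le e^\ell$, $(\log u)^2\lesssim\ell^2\Lambda(u)$.
\end{itemize}
\end{lemma}

\section{Local Flow Matching with halving steps}\label{sec:method}

\subsection{Review of Local Flow Matching}

We describe the model analyzed in \cite[Section 4]{xcx}. Fix step sizes $\gamma_1,\dots,\gamma_N>0$ and let $p_0=p$. Block $n$ receives the density $p_{n-1}=f_{n-1}q$, and its target is
\[
p_n^*=f_n^*q,\qquad f_n^*=P_{\gamma_n}f_{n-1}.
\]
One draws $x_l\sim p_{n-1}$ and $x_r\sim p_n^*$, and joins them by an interpolant $I_t$, $t\in[0,1]$, with $\int_0^1\E\|\dot I_t\|^2dt<\infty$. The density $\rho_t$ of $I_t$ is transported by the target velocity $v(x,t)=\E[\dot I_t\mid I_t=x]$. Regression of $\dot I_t$ on $I_t$ gives a learned velocity $\hat v$, whose flow transports $p_{n-1}$ through densities $\hat\rho_t$. Its time-one map is $T_n$, and $p_n:=(T_n)_\#p_{n-1}$. Thus
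\begin{equation}\label{eq:CE}
\begin{gathered}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \partial_t\hat\rho+\nabla\cdot(\hat\rho\hat v)=0,\\
\rho_0=\hat\rho_0=p_{n-1},\qquad\rho_1=p_n^*,\qquad\hat\rho_1=p_n.
\end{gathered}
\end{equation}
As in the proofs of \cite{xcx}, these equations are understood classically. Precisely, $\rho,\hat\rho$ are positive and continuous on $\R^d\times[0,1]$, and $\rho,\hat\rho,v,\hat v$ are $C^1$ on $\R^d\times(0,1)$.

\paragraph{Dependent sampling}
Our main result concerns the dependent coupling proposed in \cite{xcx},
\begin{equation}\label{eq:dep}
x_r=e^{-\gamma_n}x_l+\sigma_{\gamma_n}g,\qquad g\perp x_l,\qquad I_t=\alpha_tx_l+\beta_tx_r,
\end{equation}
with either of the two interpolants used there: $(\alpha_t,\beta_t)=(1-t,t)$, called OT, or $(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$, called Trig.

For a smooth function $m_t>0$ with $m_0=m_1=1$, {\it rescaling by $m_t$} means replacing a pair $(\rho,v)$ by
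\[
\Big(m_t^d\rho_t(m_tx),\ \ m_t^{-1}\big(v(m_tx,t)-\dot m_tx\big)\Big).
\]
This divides every trajectory by $m_t$, and it preserves \eqref{eq:CE}. After a suitable rescaling, the target flow is a time change of the OU probability flow; see Appendix \ref{app:aux} for the computation.

\begin{lemma}\label{lem:rescale}
Under \eqref{eq:dep}, there are such a function $m_t$, with $\frac12\le m_t^2\le2$, and a smooth increasing bijection $t\mapsto s_t$ from $[0,1]$ to $[0,\gamma_n]$, with $\dot s_t\le4\sinh\gamma_n$, for which the rescaled target flow is
\begin{equation}\label{eq:target}
\rho_t=q\,P_{s_t}f_{n-1},\qquad v(\cdot,t)=-\dot s_t\,\nabla\log P_{s_t}f_{n-1}.
\end{equation}
For the OT interpolant, $m_t\le1$.
\end{lemma}

\subsection{The halving schedule}

For $0<\eps\le1/2$, let $N_0=\lceil4\log(1/\eps)\rceil$ and $K=\lceil2\log_2(1/\eps)\rceil$. The {\it halving schedule} is
\begin{equation}\label{eq:halving}
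\gamma_1=\dots=\gamma_{N_0}=1,\qquad\gamma_{N_0+j}=2^{-j},\quad j=1,\dots,K.
\end{equation}
It has $N\le7\log(1/\eps)+2$ blocks, and $\eps^2/2<\gamma_N\le\eps^2$. Training and generation are otherwise unchanged. For any schedule, we denote the time remaining after block $n$ by $\tau_n=\sum_{j>n}\gamma_j$.

\section{Theoretical guarantee}\label{sec:theory}

This section states the upper and lower bounds. They are proved in Section \ref{sec:proofs}.

\subsection{Overview of the forward and reverse processes}

The forward process maps $p$ to $p_N$ by $T_N\circ\dots\circ T_1$. The reverse process applies the inverse map to $q$ and produces $q_0$. Invertible maps preserve $f$-divergences, so the task is to bound the distance from $p_N$ to $q$.

A heuristic explains the rates. Suppose block $n$ has $L^2$ velocity error $\delta_n$ on $[0,1]$ and adds $a\sin(kx_1)$ to the density ratio. Creating this perturbation requires $a/k\lesssim\delta_n$, and bounded scores require $ak\lesssim1$. So $a^2$ can be as large as $\delta_n$, which is the square-root rate of a single flow. The later blocks damp frequencies above $\tau_n^{-1/2}$, and a perturbation that survives them has $a^2\lesssim\delta_n^2/\tau_n$. Below, $\delta_n^2=\gamma_n\eps^2$, and the halving schedule keeps $\gamma_n/\tau_n$ bounded for $n<N$.

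Two difficulties arise in making this rigorous. The loss is measured under $\rho$, so it says little about $\hat v$ where $\hat\rho\gg\rho$. Also, the target flow can stretch fine oscillations into coarse ones within a block. We handle the first by a fourth-order divergence that is nearly linear in the loss (Lemma \ref{lem:block}). We handle the second by charging the stretching to the entropy that the OU process dissipates (Lemma \ref{lem:descent}).

\subsection{Convergence of the forward process}\label{sec:forward}

\begin{assumption}\label{as:loss}
Each $T_n$ is a bijection, and $T_n,T_n^{-1}$ are measurable and preserve Lebesgue null sets. For some $0<\eps\le1/2$ and every block $n$,
\[
\int_0^1\!\!\int_{\R^d}\|\hat v-v\|^2\rho\,dx\,dt\le\delta_n^2,\qquad\delta_n:=\sqrt{\gamma_n}\,\eps.
\]
\end{assumption}

This is Assumption 1 of \cite{xcx}, with the same $\eps$. That paper runs each block on an interval of length $\gamma_n$, which divides velocities by $\gamma_n$, and the condition then reads $\int_0^{\gamma_n}\!\int\|\hat v-v\|^2\rho\le\eps^2$. The concatenated flow on $[0,\tau_0]$ therefore has total loss at most $N\eps^2$. For $\gamma_n\le1$ the noise in \eqref{eq:dep} has variance of order $\gamma_n$, so the assumption asks every block for the same accuracy relative to its noise level.

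The regularity conditions of \cite{xcx} require, in every block and at every time,
\begin{itemize}
\item[(A1)] $\rho_t,\hat\rho_t\le Mq$;
\item[(A2)] $\|\nabla\log\rho_t(x)\|,\ \|\nabla\log\hat\rho_t(x)\|\le L(1+\|x\|)$;
\item[(A3)] $\int(1+\|x\|)^2\rho_t^3/\hat\rho_t^2\,dx\le C_2$.
\end{itemize}
We do not use (A3), and we keep only the following consequences of (A1) and (A2).

\begin{assumption}\label{as:reg}
There are $M,L\ge1$ such that
\begin{itemize}
\item[(B1)] $p_n\le Mq$ for $0\le n\le N$;
\item[(B2)] in every block, $\|\nabla\log(\hat\rho_t/\rho_t)(x)\|\le2L(1+\|x\|)$ for all $x\in\R^d$ and $0<t<1$.
\end{itemize}
\end{assumption}

\begin{proposition}[Convergence of the forward process]\label{prop:forward}
Assume \eqref{eq:dep} and Assumptions \ref{as:loss}--\ref{as:reg}. Suppose that $\gamma_n\le1$ for all $n$ and $\gamma_{n+1}\ge\gamma_n/2$ for $n<N$. Put $W_n=L^2\delta_n^2\big(d+\ell+\log(1/\delta_n)\big)$. Then
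\begin{equation}\label{eq:forward}
\He^2(p_N,q)\lesssim e^{-\tau_0/2}\KL(p\|q)+\sum_{n=1}^{N-1}e^{-\tau_n/2}\big(\ell^2\eps^2+\ell^5W_n\big)+L\sqrt{d+\ell}\;\delta_N.
\end{equation}
\end{proposition}

Only the last block contributes a term of first order in $\eps$.

\subsection{Generation guarantee of the backward process}\label{sec:backward}

\begin{theorem}[Generation guarantee]\label{thm:main}
Assume \eqref{eq:dep} and Assumptions \ref{as:loss}--\ref{as:reg}. Then
\[
\chi^2(p\|q_0)\lesssim M\mathcal B,\qquad\KL(p\|q_0)\lesssim\ell\,\mathcal B,\qquad\TV(p,q_0)\lesssim\sqrt{\mathcal B}
\]
in each of the following cases.
\begin{itemize}
\item[(a)] The schedule is \eqref{eq:halving}, and
\[
\mathcal B=\ell^5L^2\big(d+\ell+\log(1/\eps)\big)\,\eps^2.
\]
\item[(b)] The step size is a constant $\gamma\le1$, $N\ge4\gamma^{-1}\log(1/\eps)$, and
\[
\mathcal B=\ell^5L^2(d+\ell)\big(\eps^2/\gamma+\sqrt\gamma\,\eps\big).
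\]
\end{itemize}
\end{theorem}

To see the scale of $M$ and $\ell$, let $p$ be obtained by running the OU process for time $s$ from a distribution supported in $\{\|y\|\le R\}$. Completing the square in the OU kernel gives $p/q\le\sigma_s^{-d}e^{R^2/2}$. This bound is exponential in $d$, and its logarithm is linear in $d$.

\paragraph{General couplings and interpolants}
Without \eqref{eq:dep}, a short modification of the argument in \cite{xcx} already doubles the exponent and removes (A3).

\begin{theorem}[Fixed step size]\label{thm:general}
Let $\gamma_n=\gamma>0$, with any coupling and interpolant. Suppose Assumptions \ref{as:loss}--\ref{as:reg} hold and $\rho_t\le Mq$ in every block. If $N\ge(2\gamma)^{-1}\log(1/\eps)$, then
\[
\chi^2(p\|q_0)\lesssim M\Big(1+\frac{L\sqrt{\gamma(d+\ell)}}{(1-e^{-\gamma})^2}\Big)\eps.
\]
\end{theorem}

That argument adds the errors of the blocks by the triangle inequality. With variable steps it produces $(\sum_ne^{-\tau_n}\sqrt{\delta_n})^2$, which is at least of order $\eps$ whenever $\tau_0\ge1$. Thus a change of schedule in that argument does not yield Theorem \ref{thm:main}.

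\subsection{Optimality}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $d\ge1$, $0<\eps\le1/2$, any step sizes $\gamma_1,\dots,\gamma_N>0$, and either interpolant in \eqref{eq:dep}. For each bound below, there are a data density and smooth learned velocities that satisfy the bound and Assumptions \ref{as:loss}--\ref{as:reg} with $M=3/2$ and $L=2$:
\begin{itemize}
\item[(i)] $\KL(p\|q_0)\gtrsim\eps^2\log^2(1/\eps)\big/\min\{N,\log(1/\eps)\}$;
\item[(ii)] $\KL(p\|q_0)\gtrsim\min\{1,\sqrt{\gamma_N}\,\eps\}$;
\item[(iii)] $\KL(p\|q_0)\gtrsim\min\{1,\eps^2/\gamma\}$, provided $\gamma_n=\gamma\le1$ for all $n$.
\end{itemize}
For the OT interpolant, the examples also satisfy (A1)--(A3) with constants depending only on $d$.
\end{theorem}

The same lower bounds hold for $\chi^2$. By (i), both the rate and the number of blocks in Theorem \ref{thm:main}(a) have the optimal order in $\eps$. By (ii), the exponent in Theorem \ref{thm:general} is sharp. By (ii) and (iii), Theorem \ref{thm:main}(b) is sharp jointly in $\eps$ and $\gamma\in[\eps^2,1]$. The best constant step size is therefore of order $\eps^{2/3}$, with error of order $\eps^{4/3}$.

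\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:forward}}

For two flows as in \eqref{eq:CE}, write
\[
\xi=\hat v-v,\qquad r=\frac{\hat\rho}{\rho},\qquad z=\frac{r-1}{r+1}\in(-1,1),\qquad\Delta_k(t)=\int(\rho_t+\hat\rho_t)\,z_t^k\,dx.
\]

\begin{proof}[Proof of Proposition \ref{prop:forward}]
In every block, rescale both flows as in Lemma \ref{lem:rescale}, and keep the same letters for the rescaled flows. Rescaling replaces $\xi(x)$ by $\xi(m_tx)/m_t$ and $r(x)$ by $r(m_tx)$. Hence \eqref{eq:target} and the assumptions give, with $\delta=\delta_n$,
\begin{equation}\label{eq:hyp}
\rho_t\le Mq,\qquad\|\nabla\log r\|\le4L(1+\|x\|),\qquad\int_0^1\!\!\int\rho\|\xi\|^2\le2\delta^2,\qquad\int_0^1\!\!\int\rho\|v\|<\infty.
\end{equation}
The proof rests on two lemmas, which are proved afterwards. The first describes the error of one block.

\begin{lemma}[Error of one block]\label{lem:block}
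Let two flows satisfy \eqref{eq:CE} and \eqref{eq:hyp}. Then
\begin{itemize}
\item[(a)] $\Delta_2(1)\lesssim L\sqrt{d+\ell}\;\delta$.
\end{itemize}
If moreover $\delta\le1$ and $W=L^2\delta^2(d+\ell+\log(1/\delta))$, then
\begin{itemize}
\item[(b)] $\sup_t\Delta_4(t)\lesssim W$;
\item[(c)] for every bounded $C^1$ function $\psi$ with bounded gradient,
\[
\Big|\int\psi\,(\hat\rho_1-\rho_1)\,dx\Big|\lesssim\int_0^1\!\!\int\rho\,\big(\|\xi\|+|z|\,\|v\|\big)\|\nabla\psi\|\,dx\,dt+\|\psi\|_\infty W.
\]
\end{itemize}
\end{lemma}

We track the entropy of the targets $p_n^*$, after mixing them with $q$ to keep logarithms bounded. Set $f_0^*=f_0$, $W_0=0$ and $\gamma_{N+1}=\gamma_N$. For $0\le n\le N$ define
\[
F_n=\frac{1+f_n}2,\qquad G_n=\frac{1+f_n^*}2,\qquad E_n=H(G_n),\qquad D_n=D(G_n,\gamma_{n+1}).
\]
By (B1), $F_n,G_n\in\calF$. Also $G_{n+1}=P_{\gamma_{n+1}}F_n$ for $n<N$, and so $E_1+D_0=E_0$.

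\begin{lemma}[Descent of the targets]\label{lem:descent}
For $1\le n\le N-1$,
\[
E_{n+1}+D_n\le E_n+\tfrac18(D_{n-1}+D_n+D_{n+1})+b_n,\qquad 0\le b_n\lesssim\ell^2\eps^2+\ell^5(W_{n-1}+W_n).
\]
\end{lemma}

Let $\pi_n=e^{-\tau_n/2}$, so that $\pi_N=1$ and $\pi_n\le\pi_{n+1}\le e^{1/2}\pi_n$. For $\gamma\le1$ we have $1-e^{-\gamma/2}\le\frac12(1-e^{-2\gamma})$. With \eqref{eq:D}, this gives
\[
\pi_{n+1}E_n\le\pi_nE_n+\tfrac12\pi_{n+1}D_n.
\]
Multiply the relation between $E_{n+1}$ and $E_n$ by $\pi_{n+1}$ and sum over $0\le n\le N-1$. We obtain
\[
E_N+\frac12\sum_{n=0}^{N-1}\pi_{n+1}D_n\le\pi_0E_0+\frac18\sum_{n=1}^{N-1}\pi_{n+1}(D_{n-1}+D_n+D_{n+1})+\sum_{n=1}^{N-1}\pi_{n+1}b_n.
\]
For $j<N$, the coefficient of $D_j$ on the right is at most $\frac18(2+e^{1/2})\pi_{j+1}<\frac12\pi_{j+1}$. The coefficient of $D_N$ is at most $\frac18$, and $D_N\le E_N$. All these terms are absorbed by the left side. Since $E_0\le\KL(p\|q)$ by convexity,
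\begin{equation}\label{eq:EN}
E_N\lesssim\pi_0\KL(p\|q)+\sum_{n=1}^{N-1}\pi_n(\ell^2\eps^2+\ell^5W_n).
\end{equation}

It remains to pass from $G_N$ to $p_N$. By $G_N\ge\frac12$ and Lemma \ref{lem:ou}(c),
\[
\big(\sqrt{f_N^*}-1\big)^2\le\frac{(f_N^*-1)^2}{f_N^*+1}=\frac{2(G_N-1)^2}{G_N}\le12\big(\sqrt{G_N}-1\big)^2\le12\Lambda(G_N).
\]
Thus $\He^2(p_N^*,q)\le12E_N$. In the last block, $\He^2(p_N,p_N^*)\le\Delta_2(1)\lesssim L\sqrt{d+\ell}\,\delta_N$ by Lemma \ref{lem:block}(a). The triangle inequality for $\He$ and \eqref{eq:EN} give \eqref{eq:forward}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
We compose the density ratio with a bounded function, following the renormalization idea of DiPerna and Lions \cite{dl}. The equations \eqref{eq:CE} give $\rho(\partial_tr+v\cdot\nabla r)=-\nabla\cdot(\rho r\xi)$. Therefore, for $\phi\in C^2(0,\infty)$,
\[
\partial_t\big(\rho\phi(r)\big)+\nabla\cdot\big(\rho\phi(r)v+\rho r\phi'(r)\xi\big)=\rho r^2\phi''(r)\,\xi\cdot\nabla\log r.
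\]
Suppose $\phi(1)=0$, and $\phi$, $r\phi'$ and $r^2\phi''$ are bounded. For $\psi$ as in (c) we then have
\begin{equation}\label{eq:renorm}
\int\psi\rho_t\phi(r_t)\,dx=\int_0^t\!\!\int\rho\Big[\big(\phi(r)v+r\phi'(r)\xi\big)\cdot\nabla\psi+\psi\,r^2\phi''(r)\,\xi\cdot\nabla\log r\Big].
\end{equation}
To justify this, test first with $\psi$ times a spatial cutoff, on a compact subinterval of $(0,1)$. The flux and the source are integrable by \eqref{eq:hyp}, so the cutoff can be removed. The map $t\mapsto\rho_t\phi(r_t)$ is $L^1$-continuous on $[0,1]$, by pointwise continuity, Scheff\'e's lemma for $\rho_t$, and the boundedness of $\phi$. So we may pass to the endpoints, and $r_0=1$.

For $k\in\{2,4\}$ take
\[
\phi_k(r)=r-1-(r+1)z^k=2(z+\dots+z^{k-1}),
\]
where the second form follows from $r-1=2z/(1-z)$ and $r+1=2/(1-z)$. Differentiation gives $\phi_k''=-4k(k-1)z^{k-2}/(r+1)^3$. Since $r^2/(r+1)^3\le4/27$ and $r\,dz/dr\le1/2$,
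\begin{equation}\label{eq:phi}
|\phi_k|\le6|z|,\qquad|r\phi_k'|\le6,\qquad|r^2\phi_2''|\le2,\qquad|r^2\phi_4''|\le8z^2.
\end{equation}
Both densities have mass one, so $\int\rho_t\phi_k(r_t)\,dx=-\Delta_k(t)$. Taking $\psi=1$ in \eqref{eq:renorm} yields
\begin{equation}\label{eq:S}
\Delta_2(1)\le2\int_0^1\!\!\int\rho\|\xi\|\,\|\nabla\log r\|,\qquad\sup_t\Delta_4(t)\le8S,\qquad S:=\int_0^1\!\!\int\rho z^2\|\xi\|\,\|\nabla\log r\|<\infty.
\end{equation}

We next remove the weight $(1+\|x\|)^2$. Use $u_+\le8e^{u/8-1}$, $(1+\|x\|)^2\le2+2\|x\|^2$ and $\int e^{\|x\|^2/4}dq=2^{d/2}$. For any function $0\le\zeta\le1$ and any $R>0$, they give
\begin{equation}\label{eq:tail}
\int\rho_t\zeta\,(1+\|x\|)^2dx\le R\int\rho_t\zeta\,dx+M\int\big((1+\|x\|)^2-R\big)_+dq\le R\int\rho_t\zeta\,dx+4e^{d+\ell-R/8}.
\end{equation}
Part (a) follows from \eqref{eq:S}, Cauchy--Schwarz, and \eqref{eq:tail} with $\zeta=1$ and $R=8(d+\ell)$.

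For (b), take $\zeta=z_t^4$ and $R=8(d+\ell+2\log(1/\delta))$. Cauchy--Schwarz and \eqref{eq:S} give
\[
S^2\le32L^2\delta^2\sup_t\int\rho_tz_t^4(1+\|x\|)^2dx\le32L^2\delta^2(8RS+4\delta^2).
\]
Solving this quadratic inequality gives $S\lesssim L^2\delta^2R+L\delta^2\lesssim W$, and (b) follows.

For (c), write $\hat\rho_1-\rho_1=\rho_1\phi_4(r_1)+(\rho_1+\hat\rho_1)z_1^4$. The second term contributes at most $8S\|\psi\|_\infty$. Apply \eqref{eq:renorm} and \eqref{eq:phi} to the first term. The flux gives the double integral in (c), and the source contributes at most $8S\|\psi\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Write $\gamma=\gamma_n$, $\gamma'=\gamma_{n+1}$, and
\[
W=W_{n-1}+W_n,\qquad\calD=D_{n-1}+D_n+D_{n+1}+W,\qquad\psi=P_{\gamma'}\log G_{n+1}.
\]
Then $|\psi|\le\ell$. By the convexity of $H$ and the symmetry of $P_{\gamma'}$,
\begin{equation}\label{eq:convex}
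E_{n+1}+D_n-E_n=H(P_{\gamma'}F_n)-H(P_{\gamma'}G_n)\le\int(F_n-G_n)\psi\,dq=\frac12\int\psi\,(p_n-p_n^*)\,dx.
\end{equation}
We will bound the right side by Lemma \ref{lem:block}(c) in block $n$.

For $j\in\{n-1,n\}$, let $w_j=(f_j-f_j^*)^4/(f_j+f_j^*)^3$. If one of $f_j,f_j^*$ exceeds three times the other, then $|f_j-f_j^*|\ge\frac12(f_j+f_j^*)$. Together with Lemma \ref{lem:block}(b), this shows
\begin{equation}\label{eq:w}
f_j\le3f_j^*+16w_j,\qquad f_j^*\le3f_j+16w_j,\qquad\int w_j\,dq\lesssim W_j.
\end{equation}

\medskip\noindent$\bullet$ Bound on the test function.
Let $U=(F_{n-1}+G_{n-1})/2\in\calF$. We claim that
\begin{equation}\label{eq:psi}
\sup_{0\le s\le\gamma}\int\|\nabla\psi\|^2P_sU\,dq\lesssim\frac{\ell^2\calD}{\gamma}.
\end{equation}
Put $\zeta=\gamma'\ell^{-2}\|\nabla\psi\|^2$. By Lemma \ref{lem:ou}(a), $0\le\zeta\le1$. Fix $x$ and set $c=P_{\gamma'}G_{n+1}(x)$. Apply Lemma \ref{lem:ou}(a) to $h=\log(G_{n+1}/c)$, and then use Lemma \ref{lem:ou}(c):
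\[
c\,\zeta(x)\lesssim c\,P_{\gamma'}\big[\Lambda(G_{n+1}/c)\big](x)=P_{\gamma'}(G_{n+1}\log G_{n+1})(x)-c\log c.
\]
Integrate in $x$, and use \eqref{eq:D} with $\gamma'\le2\gamma_{n+2}$. This gives
\begin{equation}\label{eq:start}
\int\zeta\,P_{\gamma'}G_{n+1}\,dq\lesssim D(G_{n+1},\gamma')\le2D_{n+1}.
\end{equation}

We now change the weight in this integral. Write $A\leftrightarrow A'$ if $\int\zeta A\,dq\lesssim\int\zeta A'dq+\calD$ and the same holds with $A,A'$ exchanged. There are two rules.
\begin{itemize}
\item[-] $G_j\leftrightarrow P_sG_j$ for $j\in\{n-1,n,n+1\}$ and $s\le2\gamma_{j+1}$. This follows from $A\le2A'+2(\sqrt A-\sqrt{A'})^2$, the bound $\zeta\le1$, Lemma \ref{lem:ou}(b) and \eqref{eq:D}.
\item[-] $P_sF_j\leftrightarrow P_sG_j$ for $j\in\{n-1,n\}$ and $s\ge0$. This follows by applying $P_s$ to the pointwise bounds in \eqref{eq:w}, since $\int\zeta P_sw_j\,dq\le\int w_j\,dq$.
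\end{itemize}
For $s\le\gamma$, seven applications of these rules give
\begin{align*}
P_{\gamma'}G_{n+1}&\leftrightarrow G_{n+1}=P_{\gamma'}F_n\leftrightarrow P_{\gamma'}G_n\leftrightarrow G_n=P_\gamma F_{n-1}\\
&\leftrightarrow P_\gamma G_{n-1}\leftrightarrow G_{n-1}\leftrightarrow P_sG_{n-1}\leftrightarrow P_sF_{n-1}.
\end{align*}
With \eqref{eq:start}, we conclude that $\int\zeta P_sU\,dq\lesssim\calD$. Since $\gamma'\ge\gamma/2$, this proves \eqref{eq:psi}.

\medskip\noindent$\bullet$ The velocity error.
Abbreviate $f=f_{n-1}$, $f^*=f_{n-1}^*$ and $w=w_{n-1}$. Note that $U\ge(f+f^*)/4$ and $U\ge G_{n-1}/2$. By \eqref{eq:target}, $\rho_t\le4qP_{s_t}U$. Cauchy--Schwarz, \eqref{eq:hyp} and \eqref{eq:psi} give
\begin{equation}\label{eq:term1}
\int_0^1\!\!\int\rho\|\xi\|\,\|\nabla\psi\|\lesssim\delta_n\,\ell\sqrt{\calD/\gamma}=\ell\eps\sqrt{\calD}.
\end{equation}

\medskip\noindent$\bullet$ Transport of the error by the target flow.
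Change the time variable to $s=s_t$, and let $z$ denote its value at the corresponding time $t$. By \eqref{eq:target}, Cauchy--Schwarz and \eqref{eq:psi},
\begin{equation}\label{eq:term2}
\int_0^1\!\!\int\rho|z|\,\|v\|\,\|\nabla\psi\|=\int_0^\gamma\!\!\int|z|\,\|\nabla P_sf\|\,\|\nabla\psi\|\,dq\,ds\lesssim\ell\sqrt{\calD/\gamma}\int_0^\gamma\sqrt{J_s(f)}\,ds,
\end{equation}
where
\[
J_s(h):=\int z^2\,\frac{\|\nabla P_sh\|^2}{P_sU}\,dq.
\]
We use $J_s(f)\le2J_s(f-f^*)+2J_s(f^*)$. First, by \eqref{eq:w} and Lemma \ref{lem:block}(b),
\begin{equation}\label{eq:z4}
\int z^4P_s(f+f^*)\,dq\le4\int z^4\rho_t\,dx+16\int w\,dq\lesssim W.
\end{equation}
Since $(f-f^*)^2/U\le4\sqrt{w(f+f^*)}$, Lemma \ref{lem:ou}(a) and Cauchy--Schwarz give
\[
J_s(f-f^*)\le\frac{12\ell}s\int z^2\sqrt{P_sw\cdot P_s(f+f^*)}\,dq\le\frac{6\ell}s\int\big(P_sw+z^4P_s(f+f^*)\big)dq\lesssim\frac{\ell W}s.
\]
For $J_s(f^*)$, let $0<\theta\le1$ and split $z^2\le\theta^2+\theta^{-2}z^4$. In the first part use $\nabla P_sf^*=2\nabla P_sG_{n-1}$. In the second use Lemma \ref{lem:ou}(a) and $(f^*)^2/U\le4f^*$. This gives
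\[
J_s(f^*)\le8\theta^2\,\FI(P_sG_{n-1})+\frac{12\ell}{s\theta^2}\int z^4P_sf^*\,dq.
\]
By \eqref{eq:z4}, we get $J_s(f)\lesssim\theta^2\FI(P_sG_{n-1})+\ell W/(s\theta^2)$. Since $\int_0^\gamma\FI(P_sG_{n-1})\,ds=D_{n-1}$,
\begin{equation}\label{eq:J}
\int_0^\gamma\sqrt{J_s(f)}\,ds\lesssim\sqrt\gamma\,\Big(\theta\sqrt{D_{n-1}}+\theta^{-1}\sqrt{\ell W}\Big).
\end{equation}

\medskip\noindent$\bullet$ Conclusion.
Combine \eqref{eq:convex} and Lemma \ref{lem:block}(c) with \eqref{eq:term1}, \eqref{eq:term2} and \eqref{eq:J}. For an absolute constant $C\ge1$,
\[
E_{n+1}+D_n-E_n\le C\ell\theta\,\calD+C\ell\sqrt{\calD}\,\big(\eps+\theta^{-1}\sqrt{\ell W}\big)+C\ell W.
\]
Choose $\theta=1/(16C\ell)$, so that the first term is $\calD/16$. By Young's inequality, the remaining terms are at most $\calD/16+C'(\ell^2\eps^2+\ell^5W)$ with $C'$ absolute. The definition of $\calD$ now gives the lemma.
\end{proof}

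\subsection{Proofs in Section \ref{sec:backward}}

The bijection $T_N\circ\dots\circ T_1$ pushes the pair $(p,q_0)$ to $(p_N,q)$. As in \cite{cltx,xcx}, the data processing inequality for this map and its inverse gives
\begin{equation}\label{eq:dpi}
\mathrm D_f(p\|q_0)=\mathrm D_f(p_N\|q)\quad\text{for every $f$-divergence }\mathrm D_f.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $f_N\le M$, we have $(f_N-1)^2\le4M(\sqrt{f_N}-1)^2$, and $\Lambda(f_N)\lesssim\ell(\sqrt{f_N}-1)^2$ by Lemma \ref{lem:ou}(c). By \eqref{eq:dpi} and $\TV\le\He$, it suffices to prove $\He^2(p_N,q)\lesssim\mathcal B$.

Proposition \ref{prop:forward} applies to both schedules. In both, $e^{-\tau_0/2}\KL(p\|q)\le\ell\eps^2$, and
\begin{equation}\label{eq:sum}
\sum_{n=1}^N\gamma_ne^{-\tau_n/2}\le e^{1/2}\sum_{n=1}^N\int_{\tau_n}^{\tau_{n-1}}e^{-\tau/2}d\tau\le2e^{1/2}.
\end{equation}

In case (a), $N\lesssim\log(1/\eps)$, $\log(1/\delta_n)\lesssim\log(1/\eps)$ and $\delta_N\le\eps^2$. Using $\delta_n^2=\gamma_n\eps^2$ and \eqref{eq:sum} in \eqref{eq:forward}, we obtain
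\[
\He^2(p_N,q)\lesssim\Big(\ell+\ell^2\log(1/\eps)+\ell^5L^2\big(d+\ell+\log(1/\eps)\big)+L\sqrt{d+\ell}\Big)\eps^2\lesssim\mathcal B.
\]

In case (b), put $\delta=\sqrt\gamma\,\eps$. The same substitution gives
\[
\He^2(p_N,q)\lesssim\ell^2\eps^2/\gamma+\ell^5L^2\big(d+\ell+\log(1/\delta)\big)\eps^2+L\sqrt{d+\ell}\;\delta.
\]
The logarithm is absorbed, because $\eps^2\log(1/\delta)\le\eps^2\delta^{-1/2}=\sqrt{\delta\cdot\eps^2/\gamma}\le\delta+\eps^2/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Here \eqref{eq:hyp} holds without rescaling, with $\delta=\sqrt\gamma\,\eps$. Since $f_n+f_n^*\le2M$, Lemma \ref{lem:block}(a) gives
\[
\|f_n-f_n^*\|_{L^2(q)}^2\le2M\Delta_2(1)\le\eta^2,\qquad\eta^2:=CML\sqrt{\gamma(d+\ell)}\,\eps,
\]
with $C$ absolute. Hence $\|f_n-1\|_{L^2(q)}\le e^{-\gamma}\|f_{n-1}-1\|_{L^2(q)}+\eta$. We iterate this inequality before squaring it. As $\|f_0-1\|_{L^2(q)}^2\le M$, the result is
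\[
\chi^2(p_N\|q)\le2Me^{-2\gamma N}+\frac{2\eta^2}{(1-e^{-\gamma})^2}.
\]
The choice of $N$ and \eqref{eq:dpi} finish the proof.
\end{proof}

\subsection{Proofs in Section \ref{sec:lower}}

\begin{lemma}[Prescribed errors]\label{lem:construct}
For $0\le n\le N$, let $a_n\ge0$, $\omega_n\ge1$, $k_n=\omega_ne^{\tau_n}$ and $A_n=\sum_{j\le n}a_jk_j$. Suppose that $\tau_n\le1$ and $\omega_n^2\tau_n\le2$ whenever $a_n>0$, and that
\begin{equation}\label{eq:admissible}
A_N\le\frac12,\qquad a_n\Big(\frac1{k_n}+A_{n-1}\sinh\gamma_n\Big)\le\frac{\delta_n}{24}\quad(1\le n\le N).
\end{equation}
Then there are a data density and smooth learned velocities that satisfy the assumptions listed in Theorem \ref{thm:lower}, with
\begin{equation}\label{eq:groups}
\KL(p\|q_0)\gtrsim\sum_\omega\Big(\sum_{n:\,\omega_n=\omega}a_n\Big)^2.
\end{equation}
\end{lemma}

\begin{proof}
All perturbations depend on the first coordinate $x_1$ only. Let $h_n=a_n\sin(k_nx_1)$. We construct a run of LFM with
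\begin{equation}\label{eq:linear}
f_0=1+h_0,\qquad f_n=P_{\gamma_n}f_{n-1}+h_n.
\end{equation}
We use the identity
\begin{equation}\label{eq:sine}
P_s\sin(kx_1)=e^{-k^2\sigma_s^2/2}\sin(ke^{-s}x_1).
\end{equation}

Suppose the first $n-1$ blocks have been constructed, and work in the rescaled coordinates of block $n$. Put $u_t=P_{s_t}f_{n-1}$ and $\hat u_t=u_t+th_n$. By \eqref{eq:sine} and $k_j\ge1$, both take values in $[\frac12,\frac32]$, with $\|\nabla u_t\|\le A_{n-1}$ and $\|\nabla\hat u_t\|\le\frac12$. By Lemma \ref{lem:rescale}, the target flow has $\rho_t=qu_t$ and $\|v\|\le8A_{n-1}\sinh\gamma_n$.

With $\mathbf e_1$ the first basis vector, define
\[
\Gamma_n(x)=a_nk_n\int_0^1e^{-k_n^2(1-y^2)/2}\cos(k_nyx_1)\,dy\;\mathbf e_1.
\]
Since $1-y^2\ge1-y$, we have $\|\Gamma_n\|\le2a_n/k_n$. Moreover,
\[
\frac{\nabla\cdot(q\Gamma_n)}q=-a_n\int_0^1\partial_y\Big[e^{-k_n^2(1-y^2)/2}\sin(k_nyx_1)\Big]dy=-h_n.
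\]
Therefore the pair
\[
\hat\rho_t=q\hat u_t,\qquad\hat v=\frac{u_tv+\Gamma_n}{\hat u_t}
\]
solves the continuity equation. The field $\hat v$ is smooth and bounded, with bounded spatial derivatives. Its flow consists of diffeomorphisms and transports $p_{n-1}$ to $\hat\rho_t$. This gives \eqref{eq:linear}. The velocity error is $\xi=(\Gamma_n-th_nv)/\hat u_t$, so by \eqref{eq:admissible},
\[
\|\xi\|\le16a_n\big(1/k_n+A_{n-1}\sinh\gamma_n\big)\le\tfrac23\delta_n.
\]

Undoing the rescaling multiplies this bound by at most $\sqrt2$, so Assumption \ref{as:loss} holds. In the original coordinates, each of the two densities has the form $m_t^{-d}q(x/m_t)u(x/m_t)$, with $\frac12\le u\le\frac32$ and $\|\nabla\log u\|\le1$. Thus Assumption \ref{as:reg} holds with $M=3/2$ and $L=2$. For the OT interpolant, $\frac12\le m_t^2\le1$. Then the densities are at most $\frac32\,2^{d/2}q$, their scores are at most $2(1+\|x\|)$ in norm, and their ratio is at most $3$. These bounds give (A1)--(A3).

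Finally, \eqref{eq:linear} and \eqref{eq:sine} give
\[
f_N-1=\sum_{n=0}^NP_{\tau_n}h_n=\sum_{n=0}^Na_n\,e^{-\omega_n^2(e^{2\tau_n}-1)/2}\sin(\omega_nx_1).
\]
When $a_n>0$, the exponential factor is at least $e^{-7}$. For $\omega,\omega'\ge1$,
\[
\int\sin(\omega x_1)\sin(\omega'x_1)\,dq=\tfrac12\big(e^{-(\omega-\omega')^2/2}-e^{-(\omega+\omega')^2/2}\big).
\]
This is nonnegative, and it is at least $2/5$ when $\omega=\omega'$. So $\chi^2(p_N\|q)$ is at least a constant times the right side of \eqref{eq:groups}. Since $\Lambda(u)\ge(u-1)^2/3$ on $[\frac12,\frac32]$, the same holds for $\KL(p_N\|q)$, and \eqref{eq:dpi} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We apply Lemma \ref{lem:construct}, with $a_n=0$ and $\omega_n=1$ unless stated otherwise.

For (ii), let $\delta=\min\{1,\delta_N\}$, $\omega_N=\delta^{-1/2}$ and $a_N=\sqrt\delta/24$. Since $\tau_N=0$ and $A_{N-1}=0$, the conditions hold, and $\KL(p\|q_0)\gtrsim\delta$.

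For (i) and (iii), suppose first that $\tau_0\le1$. Then $a_0=1/6$ is admissible and gives $\KL(p\|q_0)\gtrsim1$, which implies both bounds.

Now let $\tau_0>1$, and let $n_0\ge1$ be the first index with $\tau_{n_0}<1$. We perturb only the blocks $n\ge n_0$. For these put $\bar\gamma_n=\min\{\tau_{n-1},1\}-\tau_n$, so that $\bar\gamma_n\le\gamma_n$ and $\sum_{n\ge n_0}\bar\gamma_n=1$. We have $A_{n_0-1}=0$, and $\sinh\gamma_n\le\sinh1<2$ for $n>n_0$. Hence \eqref{eq:admissible} follows from
\begin{equation}\label{eq:suff}
A_N\max_{n\ge n_0}k_n\le\frac12,\qquad\frac{a_n}{\omega_n}\le\frac{\delta_n}{48}\quad(n\ge n_0).
\end{equation}
Below, $c>0$ is a sufficiently small absolute constant.

For (iii), let $\eta=\min\{1,\eps/\sqrt\gamma\}$ and $a_n=c\eta\bar\gamma_n$. Then $k_n\le e$, $A_N\le ec$ and $a_n\le c\delta_n$. So \eqref{eq:suff} holds, and \eqref{eq:groups} gives $\KL(p\|q_0)\gtrsim\eta^2$.

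For (i), let $\kappa=\sqrt\eps$. For $n\ge n_0$, let $\omega_n$ be the largest element of $\{1,2,4,\dots\}$ with $\omega_n^2(\tau_n+\kappa)\le2$. Then $\omega_n^2(\tau_n+\kappa)>\frac12$ and $k_n\lesssim\eps^{-1/4}$. Set
\[
a_n=c\,\eps\log\Big(1+\frac{\bar\gamma_n}{\tau_n+\kappa}\Big).
\]
The sum telescopes to $\sum_na_n=c\eps\log(1+1/\kappa)$, which lies between $\frac12c\eps\log(1/\eps)$ and $\frac32c\eps\log(1/\eps)$. Consequently
\[
A_N\max_{n\ge n_0}k_n\lesssim c\sqrt\eps\log(1/\eps)\lesssim c.
\]
Since $\log(1+u)\le\sqrt u$, we also have $a_n\le c\eps\sqrt{2\gamma_n}\,\omega_n=\sqrt2\,c\,\delta_n\omega_n$. Thus \eqref{eq:suff} holds. The number $Q$ of distinct values among $\omega_{n_0},\dots,\omega_N$ satisfies $Q\lesssim\min\{N,\log(1/\eps)\}$. By \eqref{eq:groups} and Cauchy--Schwarz,
\[
\KL(p\|q_0)\gtrsim\frac1Q\Big(\sum_na_n\Big)^2\gtrsim\frac{\eps^2\log^2(1/\eps)}{\min\{N,\log(1/\eps)\}}.\qedhere
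\]
\end{proof}

\section{Discussion}

For dependent sampling, our results determine the worst-case dependence of LFM on $\eps$, both for the best schedule fixed in advance and for constant step sizes. Several questions remain. For independently sampled endpoints we prove only the rate $O(\eps)$, because the target flow no longer has the form \eqref{eq:target}. We do not claim that the powers of $d$, $L$ and $\ell$ are optimal. Assumption \ref{as:reg} is still a condition on the learned flow, and it would be useful to enforce it through the network architecture. Like \cite{xcx}, we assume a bound on the population loss and exact integration of the ODEs.

The analysis also indicates how short blocks should be trained. Their loss on $[0,1]$ must shrink in proportion to $\gamma_n$, as Assumption \ref{as:loss} requires. If the last block has loss $\delta^2$ on $[0,1]$, the example for Theorem \ref{thm:lower}(ii) leaves an error of order $\delta$ whatever the schedule. The experiments in \cite{xcx} use nondecreasing step sizes, and we have not tested whether a few short final blocks help in practice.

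\appendix
\section{Proofs of the auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:ou}]
(a) Fix $x$ and a unit vector $\nu$, and let $Y=e^{-s}x+\sigma_sg$. Differentiating the Gaussian kernel gives
\[
\nu\cdot\nabla P_sh(x)=\frac{e^{-s}}{\sigma_s}\,\E[h(Y)\,\nu\cdot g],\qquad\frac{e^{-2s}}{\sigma_s^2}\le\frac1{2s}.
\]
The first bound follows by Cauchy--Schwarz. For the second, use
\[
\big(\E[h(Y)\,\nu\cdot g]\big)^2\le P_s(h^2/U)(x)\;\E[U(Y)(\nu\cdot g)^2].
\]
Jensen's inequality under the probability weight $U(Y)/\E U(Y)\le e^\ell$ gives
\[
\frac{\E[U(Y)(\nu\cdot g)^2]}{\E U(Y)}\le4\log\big(e^\ell\,\E e^{(\nu\cdot g)^2/4}\big)=4\ell+2\log2\le6\ell.
\]

(b) By symmetry, Jensen's inequality, and $\He^2\le\KL$,
\[
D(U,s)\ge D(U,s/2)=\int U\big(\log U-P_{s/2}\log P_{s/2}U\big)dq\ge\int U\log\frac U{P_sU}\,dq\ge\int\big(\sqrt U-\sqrt{P_sU}\big)^2dq.
\]

(c) We have $\Lambda(u)-(\sqrt u-1)^2=2\sqrt u\,\Lambda(\sqrt u)\ge0$. On $[\frac14,4]$, the functions $\Lambda(u)$, $(\sqrt u-1)^2$ and $(\log u)^2$ are all comparable to $(u-1)^2$. Outside this interval, $(\sqrt u-1)^2\ge\frac14\max\{1,u\}$. It remains to note that $\Lambda(u)\le\ell\max\{1,u\}$ for $u\le e^\ell$, and $(\log u)^2\le\ell^2$ on $[e^{-\ell},e^\ell]$.
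\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rescale}]
Write $\gamma=\gamma_n$ and $I_t=a_tx_l+b_tg$, where $a_t=\alpha_t+e^{-\gamma}\beta_t>0$ and $b_t=\sigma_\gamma\beta_t$. Define
\[
m_t^2=a_t^2+b_t^2=\alpha_t^2+\beta_t^2+2e^{-\gamma}\alpha_t\beta_t,\qquad s_t=\log(m_t/a_t).
\]
Then $m_0=m_1=1$, $s_0=0$ and $s_1=\gamma$. Also $m_t^2\in[\frac12,1]$ for OT and $m_t^2\in[1,2]$ for Trig. Differentiation gives
\[
\dot s_t=\sigma_\gamma^2\cdot\frac{\beta_t}{a_t}\cdot\frac{\alpha_t\dot\beta_t-\dot\alpha_t\beta_t}{m_t^2}.
\]
The last numerator equals $1$ for OT and $\pi/2$ for Trig, and $\beta_t/a_t\le e^\gamma$. Hence $0<\dot s_t\le2e^\gamma\sigma_\gamma^2=4\sinh\gamma$ for $t>0$.

The rescaled interpolant $Y_t=I_t/m_t=e^{-s_t}x_l+\sigma_{s_t}g$ has density $qP_{s_t}f_{n-1}$, and the rescaled velocity is $\E[\dot Y_t\mid Y_t=x]$. For $t>0$ we have $\dot Y_t=\dot s_t(g/\sigma_{s_t}-Y_t)$. Differentiating the Gaussian kernel gives
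\[
\E[g/\sigma_{s_t}\mid Y_t=x]=-\nabla\log(qP_{s_t}f_{n-1})(x)=x-\nabla\log P_{s_t}f_{n-1}(x).
\]
These two identities give \eqref{eq:target}.
\end{proof}

\end{document}
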